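# Wireless Scheduling with Mean Delay Proportional to Hop Count and Optimal Efficiency Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much throughput a multi-hop wireless network must give up for every flow to have mean delay proportional to its hop count. We consider slotted time, fixed routes, conflict-graph interference, and independent Poisson or Bernoulli sources. If every interference neighborhood has load at most $1-\epsilon$, an online collision-free scheduler gives each flow mean delay $O(\epsilon^{-2}\log(2/\epsilon))$ per hop, whatever the network size, degrees, routes and rates. This covers every fraction of the capacity region below $1/I_{max}$, where $I_{max}$ is the interference degree. No fraction above $1/I_{max}$ is possible on all such graphs. In unit-disk networks we obtain a guarantee for each individual load: if it admits bounded single-hop delay, then $1-\epsilon$ times that load admits bounded delay per hop on arbitrary routes. Under primary interference we reach a $1-\epsilon$ fraction of the capacity region. Other i.i.d. sources with finite variance incur one additive burstiness term.**

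***Index Terms*—End-to-end Delay, Interference Degree, Product Form, Scheduling, Throughput.**

## I. Introduction

A packet that crosses $|f|$ links needs at least $|f|$ slots. Can a wireless network deliver the packets of every flow $f$ in $O(|f|)$ slots on average, while carrying nearly as much traffic as it could with no delay requirement? Jagabathula and Shah [2] achieved such delays under primary interference, at a factor 5 loss in throughput. Pei, Parthasarathy, Srinivasan and Vullikanti [1] single out the general question as an important open problem.

The known guarantees for general interference depend on more than the route length. Those of [2], [4], [5] grow with the conflict degree or the network size. Those of [1], [3] do not, but they grow with the reciprocal of the flow's rate $\lambda(f)$. In particular, [1] obtains delay $O(|f|^2/\lambda(f)^2)$ on a $1/(eI_{max})$ fraction of the capacity region. When many flows share the medium most rates are small, so this dependence brings the size of the system back into the bound.

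We remove all of these dependences and find the best possible efficiency ratio. Our results, stated here for Poisson or Bernoulli sources on fixed routes, are as follows.

1. *Arbitrary conflict graphs.* If the load in each interference neighborhood is at most $1-\epsilon$, every flow has mean delay $O(|f|\,\epsilon^{-2}\log(2/\epsilon))$, with an absolute constant (Theorem 2). This gives efficiency ratio $(1-\epsilon)/I_{max}$. An elementary example shows that neither the threshold 1 nor the ratio $1/I_{max}$ can be increased (Theorem 1).

2. *Multi-hop is no harder than single-hop in unit-disk networks.* Suppose some policy serves single-hop Poisson traffic of load $\rho^*$ with mean delay $D$ on each link. Then any flows with load at most $(1-\epsilon)\rho^*$ can be served with mean delay $C|f|$, where $C$ depends only on $D$, $\epsilon$ and the interference range (Theorem 3). The converse is immediate. So, up to the factor $1-\epsilon$ and the constants, this characterizes the loads that permit hop-proportional delay on all routes.

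3. *Primary interference.* On every topology, delay $O_\epsilon(|f|)$ is achievable on a $1-\epsilon$ fraction of the capacity region (Theorem 4). This removes the factor 5 of [2].

All three results come from one scheme, which emulates a virtual network with a product-form stationary law. Normally a virtual packet advances one hop per frame. An arrival that would overload the frame is put aside in a heap. Product form forces such a packet to wait for a state as rare as the one that created it, so the rarity of overloads does not by itself make the heap small. The new idea is to *put aside many packets of the overloaded neighborhood together with the arrival*. Each of these companions multiplies the stationary weight by a factor below one. The heap then becomes exponentially light at every load below the threshold.

Our scheduler is coordinated. It is not a random-access protocol, and we do not charge for control messages. We have not optimized constants, and those of Theorems 3 and 4 are not explicit.

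*Organization.* Section II reviews earlier work and Section III defines the model and the scheme. Section IV proves the lower bound and Section V the main upper bound. Sections VI and VII treat unit-disk networks and primary interference. Section VIII lists open problems.

## II. Related Work

*Wired networks:* Quasi-reversible networks give mean delays that add along a route [11]. Their emulation in slotted time, with dummy packets to regularize the input, is used in [12], [2], [14]. The related emulation in [13] handles general scheduling constraints for single-hop traffic, with bounds that depend on the constraint polytope. We follow this general approach with a different virtual network.

*Single-hop wireless networks:* Maximal scheduling is stable when all neighborhood loads are below one [7], and has bounded network-average delay there [8]. Obstacles to combining low delay with high throughput appear in [9], [10]. Theorem 1 is a simple example of the same kind.

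*Multi-hop wireless networks:* Table I lists the closest per-flow bounds. Kesselheim [5], building on [15], uses frames with a main phase and a clean-up phase, as we do. His frame length grows with the network size. Jones and Modiano [6] obtain hard deadlines by network slicing and pinwheel scheduling, in terms of the times between activations of each link.

TABLE I: Per-flow delay at a fixed distance from the boundary of the stated region. Here $n$ is the number of nodes and $\Delta$ is the maximum conflict degree. The second and third rows are as reported in [1].

| Source | Interference | Efficiency ratio | Delay |
|---|---|---|---|
| [2] | primary | $1/5$ | $O(\lvert f\rvert)$ |
| [2] | general | $\Omega(1/\Delta^2)$ | $O(\lvert f\rvert\Delta^2)$ |
| [4] | general | $\Theta(1)$ | $O(\lvert f\rvert n)$ |
| [3] | general | near $1/I_{max}$ | $O(\lvert f\rvert/\lambda(f))$ |
| [1] | general | $1/(eI_{max})$ | $O(\lvert f\rvert^2/\lambda(f)^2)$ |
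| Theorem 2 | general | $(1-\epsilon)/I_{max}$ | $O(\lvert f\rvert)$ |
| Theorem 4 | primary | $1-\epsilon$ | $O(\lvert f\rvert)$ |

*Techniques:* Heaps of pieces are described in [16]. Our estimate for them is the standard one from cluster expansions [17] and the algorithmic local lemma [18]. The carrier formalism is borrowed from box-ball systems [19]. Section VI uses Talagrand's duality between fractional covers and spread measures [20], the conditioning argument of correlation rounding [21], and shifting decompositions [22], [23].

## III. Network Model and Scheduling

### A. Network Model

Let $\mathcal L$ be a finite set of links with a symmetric interference relation. Two links *conflict* if they are equal or interfere, and $N(l)$ is the set of links that conflict with $l$. A set of links is *feasible* if no two of its members interfere. In each slot, each link of one feasible set may send one packet. The *interference degree* $I_{max}$ is the largest size of a feasible subset of any $N(l)$.

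In the *unit-disk model*, nodes are points in the plane and links join nodes at distance at most 1. Two links interfere if an end of one is within $h\ge1$ hops of an end of the other. Under *primary interference*, the topology is arbitrary and links conflict exactly when they share a node.

There are finitely many flows. Flow $f$ has a fixed route of $|f|$ links, with repetitions allowed. In slot $t$ it receives $A_f(t)$ packets, which can be sent from slot $t+1$ on. These variables are i.i.d. over time and independent across flows, with mean $\lambda(f)>0$ and finite *burstiness*
$$\beta(f)=\mathbb E[A_f(A_f-1)]/\lambda(f)^2 .$$
Bernoulli sources have $\beta=0$ and Poisson sources have $\beta=1$, at every rate.

### B. Throughput Region and Delay

The *load* $\rho(l)$ is the sum of $\lambda(f)$ over all hops, of all flows, that use $l$. For a set $Q$ of links, $\rho(Q)=\sum_{l\in Q}\rho(l)$. The capacity region $\Lambda^{OPT}$ is the convex hull of the indicator vectors of feasible sets. Every $\rho\in\Lambda^{OPT}$ satisfies $\rho(N(l))\le I_{max}$.

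Policies are online and may be randomized. The network starts empty. Let $Q_f(t)$ count the undelivered packets of $f$ at the start of slot $t$. As in [1], mean delay is measured through Little's law:
$$\overline D(f)=\frac1{\lambda(f)}\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\,Q_f(\tau).$$

For a multiset $X$ of packets on given links, $\chi(X)$ is the least number of slots needed to send each of them once. This function is monotone and subadditive, and $\chi(X)\le|X|$.

### C. The Scheduling Scheme

Fix $\delta\in(0,1/10]$ and integers $F>S\ge1$ and $r\ge2/\delta$. Assume that every $\lambda(f)\le1$. Slots are grouped into *frames* of $F$ slots. For bookkeeping, each slot has $r$ *ticks*, which are executed at the end of the slot.

A *cell* is a triple $x=(f,i,j)$, where $i$ is a hop of $f$ and $0\le j<rF$ is a tick of the frame. The cell lies on the $i$th link of $f$, and cells conflict if their links do. Put
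$$p(f)=\frac{(1+\delta)\lambda(f)}r,\qquad z(x)=\frac{p(f)}{1-p(f)}\le\frac{(1+2\delta)\lambda(f)}{r}.$$
For a set $X$ of cells, $z(X)$ denotes the sum of their weights and $z^X$ the product. We write $X+x$ and $X-x$ for adding and removing a cell. Then
$$z(\text{cells on }l)\le(1+2\delta)F\rho(l).\tag{1}$$
Let $Z\ge1$ be an upper bound on the total weight of the cells that conflict with any one cell.

*Definition 1:* A *plan* consists of a nonempty family $\mathcal G$ of *good* sets of cells, closed under taking subsets, and numbers $\kappa(x,B)\ge0$ for cells $x$ and sets $B\not\ni x$. We require that $\kappa(x,B)=0$ when $|B|\ge S$, and that the following hold.

- **(P1)** Every good set $Y$ has $\chi(Y)\le F-S$.
- **(P2)** If $Y$ is good and $Y+x$ is not, then $\sum_{B\subseteq Y}\kappa(x,B)\ge1$.
- **(P3)** For every cell $y$,
$$\sum_{(x,B):\,y\in B+x}\kappa(x,B)\,z^{B+x}\le\frac{z(y)}{6SZ}.$$

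For good $Y$ and $x\notin Y$, define
$$K(Y,x)=\mathbf 1[Y+x\in\mathcal G]+\sum_{B\subseteq Y}\kappa(x,B).$$
By (P2), $K(Y,x)\ge1$. Given a plan, the scheme has three parts.

**Sources.** In slot $t$, flow $f$ draws a Binomial$(r,p(f))$ number $U_f(t)$ of *tokens*. The draw is coupled monotonically with $A_f(t)$, independently over slots and flows. The tokens are placed on a uniformly random set of $U_f(t)$ ticks of the slot. Thus each tick has a token independently with probability $p(f)$. A token takes a packet from the source queue if one is present, and otherwise becomes a dummy packet.

**Virtual network.** A *piece* is a triple $(x,B,s)$ with $\kappa(x,B)>0$, $B$ good, and *stage* $s\in\{1,2\}$. It stores one packet for its *head* $x$ and one for each *companion* in $B$. Two pieces conflict if they contain conflicting cells.

A *heap* is a finite sequence of pieces, taken up to swaps of adjacent non-conflicting pieces. A piece is *on top* if no later piece conflicts with it.

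The state is a pair $(Y,H)$, where $Y$ is a good set of *active* cells, each holding one packet, and $H$ is a heap. A cell may be active and also occur in pieces, with a different packet each time.

At tick $j$ of each frame, the flows are processed in a fixed order. For flow $f$, a *carrier* starts with that tick's token, or empty if there is none. It visits the cells $(f,1,j),\dots,(f,|f|,j)$ in order. At cell $x$ it acts as follows.

- **(a)** *Carrier full, $x\in Y$.* The two packets are exchanged.
- **(b)** *Carrier full, $x\notin Y$.* With probability $\mathbf 1[Y+x\in\mathcal G]/K(Y,x)$, the packet becomes active in $x$. For each $B\subseteq Y$, with probability $\kappa(x,B)/K(Y,x)$, the cells of $B$ are removed from $Y$ and the piece $(x,B,1)$ is appended to $H$. The carrier leaves empty.
- **(c)** *Carrier empty, $x\in Y$.* With probability $1/K(Y-x,x)$, the carrier takes the packet and $x$ leaves $Y$.
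- **(d)** *Carrier empty, $x\notin Y$.* At most one top piece has head $x$. Suppose $(x,B,s)$ is one, with $Y\cap B=\emptyset$ and $Y\cup B$ good. Then with probability $1/K(Y\cup B,x)$ it *advances*. If $s=1$, its stage becomes 2. If $s=2$, it is *released*: it leaves $H$, the companions become active again, and the carrier takes the head's packet.

In all remaining cases nothing changes. A packet on the carrier after the last hop leaves the virtual network.

**Transmissions.** At each frame boundary, we *select* every piece that has not been selected before and that conflicts with no later piece still awaiting selection. Selected pieces are pairwise non-conflicting.

The next frame offers a transmission to every active packet in its first $F-S$ slots, which is possible by (P1). It offers one to every packet of a newly selected piece in its last $S$ slots. A real packet uses its first offer at each hop. All other offers go unused.

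## IV. The Limit of Size-independent Delay

*Theorem 1:* Let $I,g\ge2$ be integers and let $1<a\le I$. There is a conflict graph with $gI$ links and $I_{max}=I$, carrying single-hop Poisson (or Bernoulli) flows, such that:

1. the load lies in $(a/I)\Lambda^{OPT}$, and $\rho(N(l))<a$ for all $l$;
2. under every policy, some flow has $\overline D(f)\ge g(a-1)/a^2-1$.

*Proof:* Take $g$ groups of $I$ links, and let two links interfere exactly when they lie in different groups. Give every link rate $a/(gI)$. Serving the groups in turn shows that the load is in $(a/I)\Lambda^{OPT}$. The total rate is $a$, which gives the bound on $\rho(N(l))$.

Suppose all delays are at most $D<\infty$, and let $Q(t)$ be the total backlog. Call a packet *paired* if another packet of its group is waiting when it arrives, or arrives in the same slot. Arrivals in slot $t$ are independent of the backlog. So the expected number of paired arrivals in that slot is at most $(a/g)(\mathbb EQ(t)+a)$.

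Packets sent in the same slot belong to one group, and all but the earliest of them are paired. Hence at most one unpaired packet departs per slot. Since $\liminf_t\mathbb EQ(t)<\infty$, comparing long-run rates gives $a\le1+(a/g)(aD+a)$. ■

For $I=2$ the example occurs in the unit-disk model with $h=1$. Put very short links at the vertices of a regular $2g$-gon in which only antipodal vertices are more than 1 apart. So even there, size-independent delay can cost half of the capacity region.

## V. Delay Upper-bounds

*Theorem 2:* Let $0<\epsilon<1$. On any conflict graph, suppose $\rho(N(l))\le1-\epsilon$ for every link $l$. Then an online policy achieves, for all flows simultaneously,
$$\overline D(f)=O\!\left(|f|\,\frac{\log(2/\epsilon)}{\epsilon^2}+\frac{\beta(f)}{\epsilon}\right),$$
with an absolute constant. In particular, this holds for every load in $\frac{1-\epsilon}{I_{max}}\Lambda^{OPT}$.

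We first analyze the scheme for an arbitrary plan, and then construct a plan.

*Proposition 1:* For every plan, the scheme of Section III-C is a valid policy and satisfies
$$\overline D(f)\le4F|f|+\frac{\beta(f)+2}{\delta}.$$

The proof consists of steps (1)–(5).

**(1) Emulation.** A packet's *visit* to a hop lasts from the moment the carrier leaves it there until the carrier takes it away. Both events occur at the packet's own cell, which the carrier reaches once per frame. So a visit lasts at least one frame.

*Lemma 1:* Every completed visit contains a frame boundary at which the packet is offered a transmission.

*Proof:* If the packet is never in a piece during the visit, it is active at a boundary. Otherwise it suffices to show that every piece is selected before it first advances. We use induction on the time of that advance.

Let piece $\gamma$ be created at time $\tau_0$ and first advance at $\tau_1$, with time measured in frames. Creation, first advance and release all occur at the head cell, so they are at least one frame apart. The last boundary $\tau$ before $\tau_1$ therefore satisfies $\tau>\tau_1-1\ge\tau_0$.

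Let $\gamma'$ be a conflicting piece created between $\tau_0$ and $\tau$. Since $\gamma$ is on top at $\tau_1$, the piece $\gamma'$ is released before $\tau_1$. It thus first advanced before $\tau_1-1<\tau$. By induction it was selected before $\tau$. Hence $\gamma$ is selected at $\tau$, if not earlier. ■

Successive visits are disjoint in time. So each real packet has crossed the previous link before it is offered the next one, and the policy is valid. Moreover, a packet is delivered at most $F$ slots after it leaves the virtual network.

**(2) Product form.** Give a piece $\gamma=(x,B,s)$ the weight $w(\gamma)=\kappa(x,B)z^{B+x}$. Let $w(H)$ be the product of the weights of the pieces of $H$.

*Lemma 2:* Every tick preserves the measure $\pi(Y,H)=z^Yw(H)$ on pairs consisting of a good set and a heap.

*Proof:* Let $c\in\{0,1\}$ indicate whether the carrier of $f$ is full. All cells of $f$ have the same weight $z$. We show that the operation at any such cell $x$ preserves the measure $z^Yw(H)z^c$.

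Case (a) does not change $(Y,H,c)$. Now fix $\omega_0=(Y,H,1)$ with $x\notin Y$. Let $W$ be its measure and let $K=K(Y,x)$.

If $Y+x$ is good, the state $(Y+x,H,0)$ also has measure $W$. By (b) and (c), each of these two states moves to the other with probability $1/K$.

For $B\subseteq Y$ with $\kappa=\kappa(x,B)>0$, put
$$\omega_s=(Y\setminus B,\;H\cdot(x,B,s),\;0),\qquad s=1,2.$$
Both states have measure $\kappa W$. By (b) and (d), the transitions $\omega_0\to\omega_1\to\omega_2\to\omega_0$ have probabilities $\kappa/K$, $1/K$ and $1/K$. Each therefore carries flux $\kappa W/K$.

Every transition that changes the state lies in exactly one of these cycles of length two or three. So inflow equals outflow at every state.

The carrier starts independent of $(Y,H)$ and is full with odds $z$. Hence the product measure holds initially and persists through all hops. Discarding the carrier leaves $\pi$. ■

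**(3) The heap is light.**

*Lemma 3:* The total weight of all heaps is finite. If $H$ is drawn with probability proportional to $w(H)$, the expected number of copies of any piece $\gamma$ is at most $e\,w(\gamma)$.

*Proof:* A piece has at most $S$ cells, and there are two stages. So (P3) gives
$$\sum_{\gamma'\text{ conflicting with }\gamma}w(\gamma')\le S\cdot\frac{2Z}{6SZ}=\frac13.\tag{2}$$

In a heap, one piece is *above* another if it is reached from it by a chain of successively later pieces, each conflicting with the previous one. A *bottom* piece is above no other. A *pyramid* is a heap with exactly one bottom piece, its *base*.

Any piece of $H$, together with all pieces above it, forms a pyramid $P$, and $H=H'\cdot P$, where $H'$ is the rest. The bottom pieces of a heap are distinct, because each piece conflicts with itself. Removing their pyramids in a fixed order encodes the heap injectively as a set of pyramids with distinct bases.

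Let $m_k(\gamma)$ be the total weight of the pyramids with base $\gamma$ and at most $k$ pieces, so $m_0=0$. Deleting the base leaves a heap whose bottom pieces all conflict with $\gamma$. Therefore
$$m_{k+1}(\gamma)\le w(\gamma)\prod_{\gamma'\text{ conflicting with }\gamma}\bigl(1+m_k(\gamma')\bigr).$$
By (2) and induction, $m_k(\gamma)\le e\,w(\gamma)$ for all $k$. There are finitely many possible pieces, so the total weight of heaps is at most $\prod_\gamma(1+e\,w(\gamma))<\infty$.

Finally, a heap with a marked copy of $\gamma$ is determined by the pair $(H',P)$. Summing weights over these pairs gives the bound on the expectation. ■

Normalize $\pi$ to a probability. Since $\mathcal G$ is closed under subsets, a cell $y$ is active with probability at most $z(y)$. By Lemma 3 and (P3), the expected number of pieces containing $y$ is at most $2e\,z(y)/6\le z(y)$. Summing over the $rF|f|$ cells of $f$ gives
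$$\mathbb E_\pi[\text{virtual packets of }f]\le2(1+2\delta)F|f|\lambda(f).\tag{3}$$

**(4) Starting from the empty state.** Say that *progress* occurs when a packet leaves a hop or a piece advances. From any given state, only boundedly many such events can occur without new tokens.

From a nonempty state, there is positive probability that the next frame has no tokens and makes progress. This follows from (c) if $Y\ne\emptyset$, and from (d), applied to a top piece, if $Y=\emptyset$. So every state leads to the empty state.

The chain observed at frame boundaries has an invariant probability $\pi$ of full support. It is therefore irreducible and positive recurrent. When it starts empty, its law at every tick is at most $\pi/\pi(\text{empty})$. By dominated convergence, (3) also bounds the long-run average from the empty start.

**(5) The source queue.** Drop the subscript $f$ and put $G=A-U$. The source queue obeys $R(t+1)=(R(t)+G(t))^+$, and $\mathbb EG=-\delta\lambda$. Let $m=\mathbb EU=(1+\delta)\lambda$.

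We have $\mathbb E[U(U-1)]\le m^2$ and $\Pr(U\ge1)\ge m-m^2/2$. Also $\Pr(A\ge1)\le m$. The monotone coupling thus gives $\Pr(A\ge1,U=0)\le m^2/2$. Checking the cases $G\le0$, $\;G,U\ge1$, and $A\ge1,\,U=0$ shows that
$$G(G+1)\le U(U-1)+2A(A-1)+2\cdot\mathbf 1[A\ge1,U=0].$$
Hence $\mathbb E[G(G+1)]\le2\beta\lambda^2+2m^2$.

The function $v(v+1)$ is nonnegative on the integers. So the drift of $R(R+1)$ is at most $-2\delta\lambda R+\mathbb E[G(G+1)]$. Telescoping bounds the long-run mean of $R$ by $\lambda(\beta+2)/\delta$.

By step (1), an undelivered packet is in the source queue, is in the virtual network, or left the virtual network in the last $F$ slots. The last group has long-run mean size at most $(1+\delta)F\lambda(f)$. Adding the three bounds proves Proposition 1. ■

*Proof of Theorem 2:* Set
$$\delta=\frac{\epsilon}{10},\quad T=\left\lceil\frac{24\ln(1/\delta)}{\delta^2}\right\rceil,\quad b=\lceil\delta T\rceil,\quad S=b+1,\quad F=T+S,$$
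and $r=\lceil2/\delta\rceil$. Then $F\le(1+2\delta)T$. By (1), the cells that conflict with a given cell have total weight at most
$$(1+2\delta)^2(1-10\delta)T\le Z_0:=(1-\delta)(T-b).$$
So we may take $Z=T$.

Call $Y$ good if each of its cells conflicts with fewer than $T$ others in $Y$. Greedy coloring gives (P1). A *center* of a set of cells is a member that conflicts with all the others. For $|B|=b$, let
$$\kappa(x,B)=\frac{\text{number of centers of }B+x}{\binom{T-1}{b-1}},$$
and let $\kappa=0$ otherwise.

For (P2), suppose $Y$ is good and $Y+x$ is not. Some $c\in Y+x$ conflicts with at least $T$ other cells of $Y+x$. If $c=x$, it is a center for at least $\binom Tb\ge\binom{T-1}{b-1}$ sets $B\subseteq Y$. If $c\in Y$, it conflicts with $x$ and with $T-1$ other cells of $Y$. It is then a center for $\binom{T-1}{b-1}$ such sets.

For (P3), sum over the sets of $b+1$ cells that contain $y$ and have a marked center. Those with center $y$ have total weight at most $z(y)Z_0^b/b!$. For the others, first choose the center among the cells conflicting with $y$; their total weight is at most $z(y)Z_0^b/(b-1)!$. There are $b+1$ choices of head, and $\binom{T-1}{b-1}\ge(T-b)^{b-1}/(b-1)!$. The left side of (P3) is therefore at most
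$$2(b+1)(T-b)(1-\delta)^b\,z(y)\le2T^2e^{-\delta^2T}z(y).$$
Since $T\le\delta^{-5}$ and $e^{-\delta^2T}\le\delta^{24}$, we have $12T^4e^{-\delta^2T}\le1$. This gives (P3), and Proposition 1 completes the proof. ■

For this plan, $K(Y,x)$ is an explicit sum of binomial coefficients of conflict counts. Each operation takes polynomial time and inspects only links within distance four in the conflict graph. Each source needs its own arrival law, and no other part of the policy uses the rates.

## VI. From Single-hop to Multi-hop Delay

The ratio $1/I_{max}$ is a worst-case figure, and a particular load may allow much more. Let $\Lambda_D$ be the set of loads $\rho^*$ for which some policy serves independent single-hop Poisson flows of rates $\rho^*(l)$ with mean delay at most $D$ on every loaded link. Finite delay implies $\Lambda_D\subseteq\Lambda^{OPT}$.

If a load permits delay $D|f|$ for every system of Poisson flows that induces it, then it lies in $\Lambda_D$. We prove a converse for geometric networks.

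Call a conflict graph *$(\delta,k,M)$-fragmentable* if there are sets $\mathcal L_1,\dots,\mathcal L_k\subseteq\mathcal L$ with two properties:

- each link lies in at least $(1-\delta)k$ of the sets;
- no connected component of the conflict graph on any $\mathcal L_s$ contains a feasible set of more than $M$ links.

Unit-disk networks are fragmentable with $k=\lceil2/\delta\rceil$ and $M=O(k^2h^2)$. Cut the plane into horizontal and vertical strips of width $h+3$. Let $\mathcal L_s$ omit the links whose transmitter lies in a strip with index congruent to $s$ modulo $k$. Each component then lies in a square of side $k(h+3)$, and the transmitters of a feasible set are more than 1 apart.

*Theorem 3:* For all $\epsilon\in(0,1)$, $D$, $k$ and $M$, there is a constant $C$ with the following property. Suppose the conflict graph is $(\epsilon/10,k,M)$-fragmentable and the load satisfies $\rho\le(1-\epsilon)\rho^*$ for some $\rho^*\in\Lambda_D$. Then an online policy achieves
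$$\overline D(f)\le C|f|+10\beta(f)/\epsilon$$
for every flow. For unit-disk networks, $C$ depends only on $\epsilon$, $D$ and $h$.

The single-hop policy is used only through the next lemma.

*Lemma 4:* Let $\rho^*\in\Lambda_D$, let $Q\subseteq\mathcal L$, and let $t\ge1$ be an integer. Let $\Pi$ contain independent Poisson$(t\rho^*(l))$ numbers of packets on the links $l\in Q$. Then $\mathbb E\chi(\Pi)\le t+D\rho^*(Q)$.

*Proof:* The arrivals on $Q$ in any $t$ consecutive slots are distributed as $\Pi$. Each is either sent within those slots or is in the backlog just after them. Average over the position of the window. ■

The main step converts this statement about typical samples into a plan, which must cover *every* overloaded set.

*Lemma 5:* Fix $\delta\in(0,1/10]$, $D$ and $M$. For all sufficiently large $T$ the following holds, with $b=\lceil\sqrt T\rceil$.

Let $\rho^*\in\Lambda_D$, and let $Q$ contain no feasible set of more than $M$ links. Let $V$ be a set of cells on $Q$ whose weight on each link $l$ is at most $(1-2\delta)T\rho^*(l)$. Then there are numbers $\kappa_V(B)\ge0$, for $B\subseteq V$ with $1\le|B|\le b$, such that
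$$\sum_{B\subseteq X}\kappa_V(B)\ge1\quad\text{for all }X\subseteq V\text{ with }\chi(X)=T,$$
$$\sum_{B\ni y}\kappa_V(B)z^{B-y}\le T^{-3}\quad\text{for all }y\in V.$$

*Proof:* Suppose not. We derive two incompatible estimates. Throughout, $o(1)$ refers to $T\to\infty$ and is uniform once $\delta,D,M$ are fixed. Note that $\rho^*(Q)\le M$. Fix an integer $t$ with $3+DM+\sqrt{Mt}\le\delta t/2$, and put $n=Mt$.

**(Step 1) Duality.** Minimize the largest left side of the second family of inequalities, subject to the first family. The optimum exceeds $T^{-3}$. Linear programming duality yields a random set $X\subseteq V$ with $\chi(X)=T$, and a probability vector $\nu$ on $V$, such that for $1\le|B|\le b$,
$$\Pr(B\subseteq X)\le T^3\sum_{y\in B}\nu(y)z^{B-y}\le T^3\prod_{y\in B}\bigl(z(y)+\nu(y)\bigr).$$

We have $|X|\le MT$. Pad $X$ to $MT$ items with blanks $\bot$, and list the items in uniformly random order as $\xi_1,\dots,\xi_{MT}$. Put $\mu(\bot)=1$ and $\mu(y)=(z(y)+\nu(y))/(MT-b)$ for $y\in V$. For large $T$, the measure $\mu$ has total mass at most 2. For every set $J$ of at most $b$ positions and all values $v_i$,
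$$\Pr(\xi_i=v_i\text{ for all }i\in J)\le T^3\prod_{i\in J}\mu(v_i).\tag{4}$$

**(Step 2) Conditioning.** Define
$$\eta_j=\mathbb E\ln\frac{\Pr(\xi_{j+1}\mid\xi_1,\dots,\xi_j)}{\mu(\xi_{j+1})}.$$
Each $\eta_j$ is at least $-\ln2$. The sequence is nondecreasing, because $\xi$ is exchangeable and conditioning reduces entropy. By (4), $\sum_{j<b}\eta_j\le3\ln T$.

It follows that $\eta_{n^4}\le o(1)$, so $\eta_{n^4}-\eta_0\le1$ for large $T$. Some $j<n^4$ therefore satisfies $\eta_{j+n}-\eta_j\le n^{-3}$.

Let $\Phi=(\xi_1,\dots,\xi_j)$, and let $q$ be the conditional law of $\xi_{j+1}$ given $\Phi$. The conditional law of the next $n$ items has expected relative entropy
$$\sum_{i<n}(\eta_{j+i}-\eta_j)\le n^{-2}$$
with respect to $q^{\otimes n}$. By Pinsker's inequality, the expected total variation distance is at most $1/n$.

The whole list splits into $\lceil T/t\rceil$ blocks of at most $n$ items. By subadditivity and exchangeability, a block of $n$ items has $\mathbb E\chi\ge T/\lceil T/t\rceil\ge t-1$. Hence $n$ independent samples from $q$ have $\mathbb E\chi\ge t-2$, where the expectation is also over $\Phi$.

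**(Step 3) The law $q$ must overload some links.** Write $q(l)$ for the $q$-mass of the cells on $l$, and extend $q$ and $\mu$ to sets of links in the same way. Define the following functions of $\Phi$:
$$E=\{l\in Q:\ q(l)>(1-\delta)\rho^*(l)/M\},\qquad\theta=q(E)-(1-\delta)\rho^*(E)/M.$$

Replacing the sample size $n$ by a Poisson variable of mean $n$ changes $\mathbb E\chi$ by at most $\sqrt n$. Given $\Phi$, the resulting sample can be coupled to lie within a Poisson sample of means $(1-\delta)t\rho^*(l)$, together with $n\theta$ further packets on average. Lemma 4 gives
$$t-2\le\sqrt n+(1-\delta)t+1+DM+n\,\mathbb E\theta.$$
By the choice of $t$,
$$\mathbb E\theta\ge\delta/(2M).\tag{5}$$

**(Step 4) Inequality (4) forbids this.** Let $W$ count the positions $i\in(j,b]$ for which $\xi_i$ lies on a link of $E$. Then $\mathbb EW=(b-j)\,\mathbb Eq(E)$. Expand $(1+\delta)^W$ as a sum over sets of positions and apply (4). For each value $\phi$ of $\Phi$, this gives
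$$\mathbb E\bigl[(1+\delta)^W\mathbf 1[\Phi=\phi]\bigr]\le T^3\mu^{\otimes j}(\phi)\bigl(1+\delta\mu(E)\bigr)^{b-j}.$$
Dividing by $e^{(b-j)\delta\mu(E)}$ and summing over $\phi$ yields
$$\mathbb E\bigl[(1+\delta)^We^{-(b-j)\delta\mu(E)}\bigr]\le2^jT^3.$$
By Jensen's inequality, $\ln(1+\delta)\,\mathbb Eq(E)\le\delta\,\mathbb E\mu(E)+o(1)$.

Now $\delta/\ln(1+\delta)\le1+\delta$ and $\mu(E)\le(1-2\delta)\rho^*(E)/M+o(1)$. Since $(1+\delta)(1-2\delta)\le1-\delta$, we obtain $\mathbb E\theta\le o(1)$. This contradicts (5). ■

*Proof of Theorem 3:* Let $\delta=\epsilon/10$ and $k'=\lceil(1-\delta)k\rceil$. Let $r\ge2/\delta$ be a multiple of $k'$. For large $T$, put $S=\lceil\sqrt T\rceil+1$ and $F=kT+S\le(1+\delta)kT$.

Each link lists $k'$ of the sets $\mathcal L_s$ that contain it. Assign the cell $(f,i,j)$ to entry $j\bmod k'$ in the list of its link. A *cluster* consists of the cells assigned to one set $\mathcal L_s$ that lie in one component of it. The weight of a cluster on a link $l$ is at most
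$$(1+2\delta)F\rho(l)/k'\le(1-2\delta)T\rho^*(l),$$
so Lemma 5 applies to every cluster.

Call $Y$ good if $\chi(Y\cap V)\le T$ for every cluster $V$. Clusters of the same $\mathcal L_s$ do not conflict, so (P1) holds.

Put $\kappa(x,B)=\kappa_V(B)$ when $B+x$ lies in a single cluster $V$ and $1\le|B|<S$, and put $\kappa=0$ otherwise. If $Y$ is good and $Y+x$ is not, then $\chi(Y\cap V)=T$ for the cluster $V$ of $x$. This gives (P2).

Treating $y$ first as head and then as companion bounds the left side of (P3) by
$$2z(V)T^{-3}z(y)\le2MT^{-2}z(y).$$
It remains to bound $Z$. Each link of $N(l)$ lies in at least $k/2$ of the sets that contain $l$. Within each such set, $N(l)$ meets only one component. Hence $\rho^*(N(l))\le2M$, and by (1) we may take $Z=O(T)$.

Thus $SZ=O(T^{3/2})$, and (P3) holds for large $T$. Proposition 1 finishes the proof. ■

## VII. Primary Interference

*Theorem 4:* For every $\epsilon\in(0,1)$ there is a constant $C(\epsilon)$ with the following property. Under primary interference, on any topology and for any flows with load in $(1-\epsilon)\Lambda^{OPT}$, an online policy achieves
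$$\overline D(f)\le C(\epsilon)|f|+10\beta(f)/\epsilon.$$

We use two published facts about loopless multigraphs. The fractional chromatic index is the larger of the maximum degree and the maximum of $e(U)/u$ over node sets $U$ of size $2u+1\ge3$, where $e(U)$ counts the edges inside $U$ [24]. The ratio of the chromatic index to the fractional chromatic index tends to 1 as the latter tends to infinity [25].

*Proof:* Let $\delta=\epsilon/10$ and $r=\lceil2/\delta\rceil$. For large $T$, put
$$b=\lceil\delta T\rceil,\qquad S=b+\lfloor2/\delta\rfloor,\qquad F=\lfloor(1+\delta)T\rfloor+S\le(1+3\delta)T.$$

View cells as the edges of a multigraph. We use two kinds of *constraints*:

- the set of cells at one node, which has order $u=1$;
- the set of cells inside a set $U$ of $2u+1$ nodes, for $1\le u\le1/\delta$, which has order $u$.

A matching uses at most $u$ links of a constraint $R$ of order $u$. So by (1), for large $T$,
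$$z(R)\le(1-5\delta)uT\le(1-\delta)(uT-2u-b).\tag{6}$$
In particular we may take $Z=2T$.

Call $Y$ good if $|Y\cap R|\le uT$ for every constraint. The node constraints imply that a larger odd set contains at most $(2u+1)T/2\le(1+\delta/2)uT$ cells of $Y$. The two facts above now give (P1) for large $T$.

A *key* of a node constraint is any one of its cells. A key of the constraint of $U$ is a spanning tree of $U$. A *witness* consists of a constraint $R$, a key $J$, a head $x\in J$, and a set $J'$ of $b$ cells in $R\setminus J$. Each witness contributes $1/\binom{uT-2u}{b}$ to $\kappa(x,(J\cup J')-x)$.

For (P2), let $Y$ be good and let $Y+x$ violate a constraint $R$. Choose a node constraint if possible, and otherwise choose $U$ as small as possible. Then $x\in R$ and $|Y\cap R|=uT$.

In the second case, $Y+x$ induces a connected multigraph on $U$. Otherwise $U$ would split into an odd part and a nonempty even part $U'$, with no cells between them. The even part contains at most $T|U'|/2$ cells, so the odd part would give a smaller violation.

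In either case $Y+x$ contains a key through $x$. At least $uT-2u$ cells remain from which to choose $J'$, which proves (P2).

For (P3), keys are connected and have at most $2/\delta$ cells. The cells at each node have total weight at most $T$. Growing a key one cell at a time shows that the keys touching a given node have total weight $O_\delta(T^{2/\delta})$. Likewise, the keys containing $y$ have total weight $O_\delta(T^{2/\delta})z(y)$. Each key allows $O_\delta(1)$ choices of constraint and head.

Fix these choices. By (6), the sum of $z^{J'}/\binom{uT-2u}{b}$ over all $J'$ is at most $(1-\delta)^b$. The sum over those $J'$ that contain $y$ is at most $(1-\delta)^{b-1}z(y)$, and in that case the key touches an end of $y$.

The left side of (P3) is therefore $O_\delta(T^{2/\delta})(1-\delta)^{b-1}z(y)$. This is below $z(y)/(6SZ)$ for large $T$. Proposition 1 finishes the proof. ■

## VIII. Conclusion and Open Problems

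For Poisson or Bernoulli flows on conflict graphs of interference degree $I_{max}$, hop-proportional mean delay is achievable on every fraction of the capacity region below $1/I_{max}$. In the worst case it is achievable on no fraction above that. In unit-disk networks, multi-hop routes cost arbitrarily little throughput beyond what bounded single-hop delay already costs. Under primary interference the total cost is arbitrarily small.

Three questions remain open. Does Theorem 3 hold on all conflict graphs of bounded interference degree? Can a random-access protocol with only collision feedback achieve rate-independent delay per hop? Is there an analogue of Theorem 2 under SINR constraints with widely varying link lengths? In that setting neighborhood loads can be unbounded, so our estimate of the heap does not apply.
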